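# Containers with a universal invariant measure for Newtonian generalized billiards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Newtonian generalized billiard the wall of the container is at rest, but it adds a prescribed amount to the normal momentum at every impact. Pustyl'nikov and Deryabin showed that a smooth measure invariant under all such actions exists exactly when the classical billiard has a first integral of a special form. To single out ellipses among smooth convex plane tables, they appealed to the Birkhoff conjecture.

We find all containers with such a universal measure among bounded domains of $\mathbb R^n$, $n\ge2$, whose boundary is piecewise $C^\infty$ with finitely many faces. A universal measure equivalent to the phase volume exists if and only if the container is an orthogonal product of solid ellipsoids and at most one rectilinear polyhedron. Convexity is not assumed, and the density need only be measurable. Invariance under a single pulsating action of the wall already forces this shape.

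**Keywords:** generalized billiard, invariant measure, first integral, ellipsoid.

## 1. Introduction

An ideal gas in a vessel with elastic walls is modelled by a Birkhoff billiard. To let the walls heat or cool the gas, Pustyl'nikov [1] introduced generalized billiards. The boundary $\Gamma$ of the vessel $\Pi$ stays fixed. An impact at the point $\gamma$ at time $t$ preserves the tangential momentum $p^\tau$, reverses the normal momentum $p^\nu$, and changes its size by a given quantity $P(t,\gamma)$.

Such a system usually does not preserve the phase volume, so it matters which measure is used to define its Gibbs entropy. Pustyl'nikov and Deryabin [2] call a measure *universal* if it is invariant for every action $P$. The entropy relative to such a measure is constant. Their Theorem 3.1 says that a smooth universal measure exists if and only if the classical billiard has a first integral $p^\nu F(p^\tau,\gamma)$. Balls, rectangular parallelepipeds and ellipses satisfy this criterion. The list of all containers that satisfy it is left open in [2]. For smooth convex plane tables it is derived there from the Birkhoff conjecture.

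Several rigidity theorems bear on this question.

- Plane billiards with an integral polynomial in the velocity were classified by Bolotin [3], Bialy and Mironov [4], and Glutsyuk [5].
- The recent preprints [6] prove that a smooth plane table of positive curvature is an ellipse if a neighbourhood of the boundary of its phase cylinder is continuously foliated by invariant essential curves.
- The closest result is due to Arnold and Tabachnikov [7]. In our notation, a smooth closed strictly convex hypersurface is an ellipsoid if it admits an integral $p^\nu F(\gamma)$ with $F$ nonvanishing and independent of the momentum.

In this article we solve the problem for piecewise smooth containers in every dimension (Theorem 3.1). The positive function $F$ may depend on $p^\tau$ and $\gamma$ in any measurable way, and the container may have edges, concave parts and holes. The answer consists of the orthogonal products of ellipsoids and a rectilinear polyhedron. The proof does not use the results of [3–7].

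The two ends of a chord give two first order equations for the density. We continue their compatibility conditions to chords tangent to a wall, where a pole has to cancel. Looking for obstructions at complex tangencies and inflections is an idea from the study of polynomial integrals [8, 4, 5]. Recognizing a quadric by its cubic form is classical [9], and local characterizations of quadrics in multidimensional billiards go back to Berger [10].

Section 2 extends the criterion of [2] to measurable densities and to a single action. Section 3 states the classification, and Sections 4–7 prove it.

## 2. Newtonian generalized billiards in a piecewise smooth container

Let $\Pi\subset\mathbb R^n$, $n\ge2$, be bounded, open and connected, with boundary $\Gamma$. A point of $\Gamma$ is *regular* if near it $\Pi$ is one side of a $C^\infty$ hypersurface. The components of the set of regular points are the *faces*. We call $\Pi$ a *container* if:

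- there are finitely many faces, of finite total area, and their union is dense in $\Gamma$;
- the remaining, *singular*, points have zero $(n-1)$-dimensional Hausdorff measure.

A chord of $\Pi$ is *regular* if it meets $\Gamma$ transversally at regular points at both ends. Almost every chord is regular. By Poincaré recurrence, almost every trajectory of the classical billiard is defined for all time.

Let $\nu$ be the inward unit normal, $S=-d\nu$ the shape operator, and $II(u)=\langle Su,u\rangle$. A tangent direction $u$ is *convex* if $II(u)>0$ and *concave* if $II(u)<0$. The particle has mass one, position $q$ and velocity $v$. At the boundary we write $p=\langle v,\nu\rangle$ for $p^\nu$, and $u=v-p\nu$ for $p^\tau$.

An *action* is a continuous function $P(t,\gamma)$ of time and of a regular point. The reflection law is
$$u-p\nu\ \longmapsto\ u+(p+P(t,\gamma))\nu ,$$
and it is defined when $p>0$ and $p+P>0$. We call the action *pulsating* if, for almost every $\gamma$, the function $P(\cdot,\gamma)$ is nonconstant and has a zero. An example is $P=\varepsilon\sin t$.

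A time-independent measure on $\Pi\times\mathbb R^n$ is *invariant* for $P$ if, for all $t_0<t_1$, the evolution from $t_0$ to $t_1$ preserves the measure of every Borel set on which it is defined. It is *universal* if it is invariant for all actions.

**Proposition 2.1.** *Let $d\mu=\rho\,dq\,dv$, where $\rho$ is measurable and $0<\rho<\infty$. The following conditions are equivalent:*

1. *$\mu$ is universal;*
2. *$\mu$ is invariant for some pulsating action;*
3. *up to null sets, $1/\rho$ is constant along free flights and equals $|p|F(u,\gamma)$ on the boundary, with the same $F$ before and after an impact.*

*Proof.* Invariance under free flight means that $\rho$ is constant along free flights, up to a null set. Assume this. Near an impact we use as coordinates its time $t$, its place $\gamma$, the vector $u$ and the normal speed $p>0$. Then $dq\,dv=p\,dt\,d\gamma\,du\,dp$. Before and after the impact, $\mu$ therefore has the densities $j_\mp=p\,\rho(\gamma,u\mp p\nu)$ in these coordinates. The impact is the shift $p\mapsto p+P$. Hence $\mu$ is invariant for $P$ if and only if
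$$j_+(\gamma,u,p+P(t,\gamma))=j_-(\gamma,u,p)\tag{1}$$
almost everywhere on the domain of the reflection law. Thus 3 implies 1, and clearly 1 implies 2.

Let $P$ be pulsating. For almost every $(\gamma,u)$, the identity $j_+(p+c)=j_-(p)$ holds almost everywhere for a dense set of $c$ in a nondegenerate interval containing $0$. Translation is continuous in measure, so it holds for all $c$ in this interval. The value $c=0$ gives $j_+=j_-$. The other values show that this function does not depend on $p$. This is condition 3. □

## 3. Invariant measure and the shape of the container

A *rectilinear polyhedron* is the interior, assumed connected, of a finite union of closed boxes whose edges are parallel to the vectors of one orthonormal basis. In dimension one it is an interval.

**Theorem 3.1.** *For a container $\Pi\subset\mathbb R^n$, $n\ge2$, the following conditions are equivalent.*

(a) *There is a universal measure equivalent to the phase volume.*

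(b) *For some pulsating action there is an invariant measure, with positive finite measurable density.*

(c) *The classical billiard has a first integral $|p^\nu|F(p^\tau,\gamma)$, defined almost everywhere, with $F$ measurable and $0<F<\infty$.*

(d) *After a translation, there is an orthogonal decomposition $\mathbb R^n=E_0\oplus E_1\oplus\dots\oplus E_k$ such that*
$$\Pi=R\times B_1\times\dots\times B_k .$$
*Here $R\subset E_0$ is a rectilinear polyhedron and $B_i=\{q_i\in E_i:\langle A_iq_i,q_i\rangle<1\}$ are solid ellipsoids. The cases $E_0=0$ and $k=0$ are allowed.*

*In case (d), let $e_1,\dots,e_l$ be the edge directions of $R$. Then a universal density is given by*
$$\frac1\rho=\prod_{j=1}^l|\langle v,e_j\rangle|\ \prod_{i=1}^k\sqrt{\langle A_iq_i,v_i\rangle^2+\langle A_iv_i,v_i\rangle\bigl(1-\langle A_iq_i,q_i\rangle\bigr)} .\tag{2}$$

All measures are understood to be $\sigma$-finite, so equivalence in (a) means $0<\rho<\infty$ almost everywhere. Reading off the special cases of (d), we obtain the following.

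**Corollary 3.2.** *The containers that have a universal measure equivalent to the phase volume are:*

1. *among containers without singular points, in any dimension, the ellipsoids;*
2. *in the plane, the ellipses and the rectilinear polygons;*
3. *in three-dimensional space, the ellipsoids, the right elliptic cylinders and the rectilinear polyhedra;*
4. *among convex containers, the orthogonal products of ellipsoids and intervals.*

**Remarks.** 1. Integrability of the classical billiard is not sufficient. The half-disc, the circular annulus and the equilateral triangle are not on the list.

2. For $n\ge3$ the positivity of $\rho$ cannot be dropped. Cut a small cap off a ball centred at the origin. An impact with the sphere preserves the plane spanned by $q$ and $v$. So the density (2) of the ball, restricted to the phase points whose plane misses the cap, is still universal.

*Beginning of the proof of Theorem 3.1.* Conditions (a), (b) and (c) are equivalent by Proposition 2.1.

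Assume (d). The expression under the $i$-th root in (2) is a quarter of the discriminant of $\langle A_i(q_i+tv_i),q_i+tv_i\rangle-1$ with respect to $t$, so it is constant along free flights. The root is the classical Joachimsthal integral. For $q_i\in\partial B_i$ it equals $|A_iq_i|\,|p|$. Thus on each face one factor of (2) is $|p|$ times a function of $\gamma$, and the other factors depend only on $(u,\gamma)$. By Proposition 2.1, the density (2) is universal.

It remains to deduce (d) from (c). For the rest of the article we assume (c) and let $g$ be the logarithm of the first integral. So $g$ is invariant under the classical billiard flow, and on the boundary
$$g=\log|p|+\varphi(\gamma,u),\qquad \varphi\ \text{measurable}.\tag{3}$$

## 4. Relations between two walls

For a smooth vector field $V$, a smooth function $c$ and a measurable real function $\psi$, we write $V\psi=c$ if $Ve^{i\psi}=ic\,e^{i\psi}$ in the sense of distributions. Such relations may be added and multiplied by smooth functions. They obey the usual rules under changes of coordinates and under addition of a smooth function to $\psi$. Moreover:

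- $V\psi=c$ and $V'\psi=c'$ imply $[V,V']\psi=Vc'-V'c$;
- if $V\psi=c$ and $V=0$ on an open set, then $c=0$ there.

The first lemma restricts the poles of such relations. Let $\Omega\subset\mathbb R^k$ be open. Let $Z$ be $\mathbb C^l$, or a smooth irreducible quadric in $\mathbb C^l$ with a real equation. Let $\mathcal R$ be the ring of functions of $(\sigma,z)\in\Omega\times Z$ that are polynomials in $z$ whose coefficients are smooth real functions of $\sigma$.

**Lemma 4.1.** *Let $X,V$ be vector fields on $\Omega\times Z$ with components in $\mathcal R$. Let $a,\delta\in\mathcal R$ and $m\ge1$. Suppose that on an open set $U$ of real points*
$$\delta\ne0,\qquad X\psi=0,\qquad V\psi=a/\delta^m .$$
*Then for every $\sigma$ in the projection of $U$, the product $a\cdot X\delta$ vanishes at all complex zeros of $\delta(\sigma,\cdot)$.*

*Proof.* Suppose that $\delta(\sigma,\cdot)$ has a zero with $a\,X\delta\neq0$. By Hurwitz's theorem the same is true for all nearby $\sigma$. Shrinking $U$, we may assume it for all $\sigma$ in the projection of $U$.

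Put $V_0=V$ and $V_{j+1}=[X,V_j]$. Then $V_j\psi=c_j:=a_j/\delta^{m+j}$, where
$$a_0=a,\qquad a_{j+1}=\delta\,Xa_j-(m+j)\,a_j\,X\delta .$$
Choose $(\sigma_0,z_0)\in U$ where the rank $r$ of the family $\{V_j\}$ is maximal. Choose $z_1$ with $\delta=0$ and $a\,X\delta\ne0$ at $(\sigma_0,z_1)$. No $a_j$ vanishes at this point.

Near $(\sigma_0,z_0)$ every $V_j$ is a smooth combination of $r$ fixed ones, and so $c_j$ is the same combination of their right-hand sides. Hence all minors of order $r+1$ of the matrix with rows $\delta^{m+j}(V_j,c_j)$ vanish there. They belong to $\mathcal R$, so they vanish for all $\sigma$ near $\sigma_0$ and all $z\in Z$. On the other hand, some minor of order $r$ of the matrix $(V_j)$ is a nonzero holomorphic function on the connected manifold $\{\sigma_0\}\times Z$.

Now pass to Taylor series at $(\sigma_0,z_1)$. They lie in a ring $\mathcal O$ of formal power series. Over its field of fractions, both $(V_j)$ and $(V_j,c_j)$ have rank $r$. So every linear relation among the $V_j$ holds among the $c_j$. Since $\mathcal O$ is Noetherian, $V_N=\sum_{j<N}b_jV_j$ for some $N$ and some $b_j\in\mathcal O$. It follows that $a_N=\sum_{j<N}b_ja_j\delta^{N-j}$. Thus $a_N$ vanishes at $(\sigma_0,z_1)$, a contradiction. □

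A *patch* is a connected smooth hypersurface with a unit normal. It need not lie in $\Gamma$. It is *curved* if $II\ne0$ at every point, and *flat* if $II\equiv0$. We denote its affine tangent hyperplane at $x$ by $\mathcal T_x$.

Suppose the line $q+tv$ meets a patch $\Sigma$ transversally at $x=q+t_0v$. Then $(x,t_0,u,p)$ are local coordinates on the phase space, and we put
$$K_\Sigma=\partial_p=\langle\nu_x,\partial_v\rangle-t_0\langle\nu_x,\partial_q\rangle .$$
This field commutes with free flight. We call $\Sigma$ a *wall* near $(q,v)$ if $K_\Sigma g=1/p$ near this phase point.

Two patches are *coupled at $(x,y)$* if both are walls near one phase point, whose line meets them at distinct points $x$ and $y$. This is an open condition on $(x,y)$. By (3), the faces at the two ends of a regular chord are coupled.

A patch is *ruled* if it has a parametrization $y(\sigma,r)$ that is affine in $r\in\mathbb R^l$, with normal independent of $r$. The *ruling* through $y(\sigma,r)$ is $y(\sigma,\mathbb R^l)$.

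Let $\Sigma_1,\Sigma_2$ be coupled at $(x,y)$, with normal fields $N_1,N_2$. We continue the pair $(x,y)$ in two situations.

(I) $\Sigma_2$ is ruled and the normals are unit. We keep $x$ and move $y$ along its ruling to any point where the parametrization is an immersion.

(II) $\Sigma_1$ lies on a smooth irreducible quadric $Q=0$, and $N_1=\frac12\nabla Q$. We keep $y$ and move $x$ to any complex point of the quadric. The scalar product is extended bilinearly.

Put $w=y-x$ and $\delta_j=\langle w,N_j\rangle$.

**Lemma 4.2.** *At every continued pair with $\delta_1=0$,*
$$\delta_2\,\langle N_1,N_1\rangle\,\langle dN_1(w),w\rangle\,\langle N_1,N_2\rangle=0 .\tag{4}$$

*Proof.* Regard $g$ as a function of $(x,y,T)$, where $v=w/T$. With $\beta=\langle N_1,N_2\rangle$, define the fields
$$X_1:\quad \dot x=0,\quad \dot y=\delta_2N_1-\beta w,\quad \dot T=-\beta T,$$
$$X_2:\quad \dot y=0,\quad \dot x=\beta w-\delta_1N_2,\quad \dot T=-\beta T .$$
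They are tangent to $\Sigma_1\times\Sigma_2\times\mathbb R$. The field $X_j$ fixes the $j$-th end and changes $v$ in the direction $N_j$. So the wall conditions give $X_jg=X_j\log|\delta_j/T|$. For $\psi=g-\log|\delta_1/T|$ we obtain
$$X_1\psi=0,\qquad \delta_2X_2\psi=\frac{\delta_1X_2\delta_2-\delta_2X_2\delta_1}{\delta_1}.$$
Where $\delta_1=0$, we have $X_1\delta_1=\delta_2\langle N_1,N_1\rangle$ and $X_2\delta_1=\beta\langle dN_1(w),w\rangle$.

Apply Lemma 4.1, with $z=r$ in case (I) and $z=x$ in case (II). In case (I), first multiply $X_1$ by the Gram determinant of the parametrization, to make its components polynomial in $r$. □

**Lemma 4.3.** *Let a curved patch $\Sigma_1$ and a ruled patch $\Sigma_2$ be coupled at $(x,y)$. If the ruling through $y$ meets $\mathcal T_x$ at a point where the parametrization is an immersion, then $\nu_x\perp\nu_y$. If $\Sigma_2$ is flat, then $\nu_x\perp\nu_y$ always.*

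*Proof.* Let $y^*$ be the intersection point. The continued patch has tangent hyperplane $\mathcal T_y$ at $y^*$, and $x\notin\mathcal T_y$. So near $y^*$ it cuts $\mathcal T_x$ in a hypersurface of $\mathcal T_x$, and the rays from $x$ through this section fill an open subset of $\mathcal T_x$.

Coupling is an open condition, so (4) holds at all points of the section near $y^*$. There $\delta_2\ne0$. If $\langle\nu_x,\nu_y\rangle\ne0$, then $II_x$ vanishes on all these rays, and so $II_x=0$. This is a contradiction.

If $\Sigma_2$ is flat, it is a single ruling. The argument applies whenever $\nu_x$ is not parallel to $\nu_y$. Such $x$ are dense in $\Sigma_1$, and the claim follows by continuity. □

Let $Q(q)=\langle Aq,q\rangle+2\langle b,q\rangle+c$, with $A$ symmetric, and put $N(q)=Aq+b$. A *vertex* is a point where $Q=0$ and $N=0$. It lies on every tangent hyperplane of the quadric.

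Suppose that $Q=0$ has no vertex and contains a curved patch. Then the complex quadric is irreducible. It is also smooth, because vertices are given by real linear equations. The normals of any open piece of the quadric span the same space $E$, with
$$E^\perp=\ker A\cap b^\perp,\qquad \dim E\ge2 .$$
The polynomial $Q$ is invariant under translations along $E^\perp$.

At every point $x$ of the quadric the kernel of $II$ is exactly $E^\perp$. Otherwise there would be a tangent vector $v$ with $Av=N(x)$, and $x-v$ would be a vertex.

**Lemma 4.4.** *Let $\Sigma_1$ be a curved patch on a quadric $Q=0$ without vertices, and let it be coupled with $\Sigma_2$ at $(x,y)$. Then either $\nu_y\perp E$, or $Q$ vanishes on $\Sigma_2$ near $y$.*

*Proof.* Suppose not. Replace $\Sigma_2$ by a small open part, still coupled with $\Sigma_1$, on which $Q\ne0$ and $\nu\not\perp E$. By Lemma 4.3 it has no flat open part, so we may assume that it is curved.

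For $y\in\Sigma_2$ put $D=N(y)N(y)^{\top}-Q(y)A$. If $\langle N(y),v\rangle\neq0$ and $\langle Dv,v\rangle=0$, then the point
$$x^*=y-\frac{Q(y)}{\langle N(y),v\rangle}\,v$$
satisfies
$$Q(x^*)=0,\qquad N(x^*)=\frac{Dv}{\langle N(y),v\rangle},\qquad \delta_1=0,\qquad \langle Aw,w\rangle=Q(y).$$
If $Dv=0$, then $\langle N(y),v\rangle=0$, since otherwise $x^*$ would be a vertex. It follows that $\ker D=E^\perp$. By (4), on the complex cone $\langle Dv,v\rangle=0$ we have
$$\langle N(y),v\rangle\ \langle Dv,Dv\rangle\ \langle\nu_y,v\rangle\ \langle D\nu_y,v\rangle=0 .\tag{5}$$
This cone spans $\mathbb C^n$. It is irreducible if $\dim E\ge3$, and is a pair of distinct hyperplanes if $\dim E=2$. We choose $y$ so that none of the first three factors of (5) vanishes on a whole component.

The first factor can do so only if $N(y)=0$ or $\langle N(y),v\rangle$ divides $\langle Av,v\rangle$. The second can do so only if $D|_E$ is scalar, as one sees by diagonalizing $D$. In that case $N(y)$ is zero, or $A|_E$ is not scalar and $N(y)$ is one of its eigenvectors. These conditions confine $N(y)$ to finitely many proper subspaces of $E$, and hence confine $y$ to finitely many proper affine subspaces. Since $\Sigma_2$ is curved, we may shrink it to avoid them.

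Suppose the third factor vanishes on a component for every $y\in\Sigma_2$. Then $\dim E=2$ and $\nu_y\in E$. Take a real nonzero $v\in E$ orthogonal to $\nu_y$. The corresponding point $x^*(y)$ is real and smooth in $y$, and $N(x^*)$ is parallel to $\nu_y$. Differentiating $\langle\nu_y,x^*(y)-y\rangle=0$ gives $\langle d\nu_y,v\rangle=0$. So $d\nu_y=0$, although $\Sigma_2$ is curved.

Thus for some $y$ the last factor of (5) vanishes on the whole cone. Then $D\nu_y=0$, that is, $\nu_y\perp E$. This is a contradiction. □

## 5. Generalized billiards with conical and flat walls

Cones and wedges are excluded because the container is bounded. The tool is the classical virial argument.

Fix an origin and a subspace $E\neq0$, and write $q_E,v_E$ for the projections to $E$. Call an impact at $y$ *neutral* if $\nu_y\perp E$, or if $\nu_y\in E$ and $\langle\nu_y,y\rangle=0$. In this section all motions are those of the classical billiard.

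**Lemma 5.1.** *Let $\mathcal U$ be an open set of phase points. Suppose that every nonempty open subset of $\mathcal U$ contains a nonempty open subset whose next impact is transversal and neutral, and which lies in $\mathcal U$ again just after that impact. Then $\mathcal U$ is empty.*

*Proof.* Otherwise take a point of $\mathcal U$ with $v_E\ne0$ whose trajectory is defined for all time. Neutral impacts preserve $|v_E|$ and $\langle q_E,v_E\rangle$. Between impacts the latter quantity grows at the rate $|v_E|^2$. Since $\Pi$ is bounded, some impact, say the $j$-th, is not neutral. The same holds for all nearby initial points. Applying the hypothesis $j$ times gives a contradiction. □

We shall use the following observation twice. If $\nu\perp E$ on a patch of $\Gamma$, then the flow through an impact on that patch is locally the product of free flight in $(q_E,v_E)$ and a map of the other variables. Therefore a relation for $g$ that involves only $(q_E,v_E)$ is carried through the impact as it is by free flight.

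**Proposition 5.2.** *There is no curved patch of $\Gamma$ whose tangent hyperplanes have a common point.*

*Proof.* Among such patches, choose one for which the span $E$ of the normals has the least dimension. Put the origin at the common point.

Call an *$E$-cone* a curved patch $C\times E^\perp$, with $C\subset E$, whose tangent hyperplanes contain $0$ and whose normals on every open part span $E$. By minimality, every curved patch of $\Gamma$ with $\nu_y\in E$ and $\langle\nu_y,y\rangle=0$ lies locally on an $E$-cone. Let $\mathcal U$ be the set of phase points near which some $E$-cone, met at a negative time, is a wall. It is open and nonempty. We verify the hypothesis of Lemma 5.1.

Take an open subset of $\mathcal U$. Shrink it so that one $E$-cone $\Sigma$ is a wall on it and the next impact is transversal, with impact points filling a patch $\Sigma'\subset\Gamma$. Then $\Sigma$ and $\Sigma'$ are coupled. If $\nu\perp E$ on $\Sigma'$, the impact is neutral, and $\Sigma$ remains a wall by the observation above.

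Otherwise we may assume that $\nu_y\not\perp E$ everywhere on $\Sigma'$. For each $y$ we then have $\langle\nu_x,\nu_y\rangle\ne0$ on a dense open set of $x\in\Sigma$. By Lemma 4.3, $\Sigma'$ has no flat open part, so we may assume that it is curved.

Let $o\in E^\perp$. The patch $\Sigma$ is ruled by lines through $o$, and the parametrization $o+r(x(\sigma)-o)$ is an immersion for $r\ne0$. Suppose that $o\notin\mathcal T_y$. No open part of $\Sigma$ lies in a hyperplane, so for a dense open set of $x$ the line $ox$ meets $\mathcal T_y$ at a point other than $o$. Lemma 4.3 gives $\nu_x\perp\nu_y$, a contradiction.

Hence $E^\perp\subset\mathcal T_y$, that is, $\nu_y\in E$ and $\langle\nu_y,y\rangle=0$. The impact is neutral, and $\Sigma'$ provides the $E$-cone after it. Lemma 5.1 now contradicts $\mathcal U\neq\emptyset$. □

**Proposition 5.3.** *Two flat patches of $\Gamma$ joined by a regular chord are parallel or orthogonal.*

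*Proof.* Suppose they are neither. Put the origin on the intersection of their hyperplanes, and let $E$ be the plane spanned by their normals $\nu_1,\nu_2$. For $B\in\mathfrak{gl}(E)$ put
$$\widehat B=\langle Bq_E,\partial_q\rangle+\langle Bv_E,\partial_v\rangle .$$
For the hyperplane $\nu^\perp$ with unit normal $\nu\in E$, we have $pK=\widehat{\nu\nu^\top}$. So the wall condition reads $\widehat{\nu\nu^\top}g=1$.

The projections $\nu_1\nu_1^\top$ and $\nu_2\nu_2^\top$ generate the Lie algebra $\mathfrak{gl}(E)$. Indeed, their commutator is a nonzero skew matrix, and its repeated commutators with $\nu_1\nu_1^\top$ span the traceless symmetric matrices. Therefore, near the chord,
$$\widehat Bg=\operatorname{tr}B\qquad\text{for all }B\in\mathfrak{gl}(E).\tag{6}$$

Let $\mathcal U$ be the set of phase points near which (6) holds, and take an open subset of it. Shrink this subset so that $L=\det(q_E,v_E)\ne0$ and the next impact is transversal, on a patch $\Sigma'$ that is curved or flat. By (6), every hyperplane containing $E^\perp$ and transversal to $v$ is a wall. If $\Sigma'$ is curved, Lemma 4.3 therefore gives $\nu\perp E$ on $\Sigma'$.

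Let $\Sigma'$ lie in the hyperplane $\langle\nu,q\rangle=c$. Then $Yg=1$ for the affine vector field
$$Y=(\langle\nu,q\rangle-c)\langle\nu,\partial_q\rangle+\langle\nu,v\rangle\langle\nu,\partial_v\rangle .$$
By (6), the function $g-\log|L|$ is annihilated by all $\widehat B$, and hence by the constant fields in the variables $q_E,v_E$. The double bracket of $Y$ with two constant fields is zero. Thus $YL/L$ is affine in $(q_E,v_E)$, and the polynomial
$$YL=(\langle\nu,q\rangle-c)\det(\nu_E,v_E)+\langle\nu,v\rangle\det(q_E,\nu_E)$$
has no terms of degree one in these variables. This means that $\nu_E=0$, or that $\nu\in E$ and $c=0$.

In every case the impact is neutral. If $\nu\perp E$, then (6) persists by the observation above. If $\nu\in E$ and $c=0$, the reflection replaces $B$ by a conjugate matrix, so (6) again persists. This contradicts Lemma 5.1. □

## 6. Generalized billiards with a convex wall

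**Theorem 6.1.** *If a face has a convex direction at some point, then it is curved everywhere and lies on a quadric without vertices.*

We first derive equations from short chords. Near a regular point $x$, write $\Gamma$ as a graph $z=h(\xi)$ over its tangent space, with the $z$-axis along $\nu_x$. Let $h_2,h_3,\dots$ be the homogeneous Taylor terms of $h$, evaluated at a tangent vector $u$. They are polynomial in $u$ and smooth in $x$.

Let $h_2>0$. For small $\alpha>0$, the chord from $x$ to $y=(\alpha u,h(\alpha u))$ is regular. It is traversed in time $\alpha$ with velocity $v=(u,p)$, where $p=h(\alpha u)/\alpha$. We express the wall condition at $y$ in the coordinates $(x,u,\alpha)$. This is a change of coordinates in a first order operator, so we may compute as if $\varphi$ were smooth.

The tangential velocity at the point over $\xi$ is described by the covector $\eta=v_\xi+v_z\nabla h(\xi)$. Let $\mathbf a=\varphi_\xi$ and $\mathbf b=\varphi_\eta$ at $\xi=0$. These are the horizontal and vertical gradients of $\varphi$ on $T\Gamma$. From (3) and invariance under free flight, at $x$ we have
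$$\nabla_vg=(\mathbf b,1/p),\qquad \nabla_qg=(\mathbf c,-\langle u,\mathbf c\rangle/p),\qquad \mathbf c=\mathbf a+pS\mathbf b-Su/p .$$
At $y$ the gradient in $v$ is $\nabla_vg-\alpha\nabla_qg$. Put $\mathbf h=\nabla h(\alpha u)$. The wall condition says that the product of this gradient with $N=(-\mathbf h,1)$ equals $|N|^2/\langle v,N\rangle$. Here $\langle v,N\rangle=-\alpha p_\alpha$, where $p_\alpha=\partial p/\partial\alpha$. Multiplying by $k=p/\alpha=h_2+\alpha h_3+\dots$, we get
$$\langle\mathbf a+pS\mathbf b,\,u+p\mathbf h\rangle-k\langle\mathbf b,\mathbf h\rangle=\langle Su,\mathbf h\rangle+\frac1\alpha\left(\frac{2h_2}{k}-1-\frac{k\,(1+|\mathbf h|^2)}{p_\alpha}\right).\tag{7}$$

Since $\varphi$ does not depend on $\alpha$, this holds for each fixed $\alpha$. The coefficients are smooth up to $\alpha=0$, so each Taylor coefficient in $\alpha$ is a relation for $\varphi$. Define vector fields on $T\Gamma$ by
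$$G\varphi=\langle\mathbf a,u\rangle,\qquad V\varphi=\langle\mathbf a,\nabla h_2\rangle-\langle\mathbf b,\nabla h_3\rangle .$$
The field $G$ generates the geodesic flow, and $Gh_2=3h_3$, $Vh_2=0$. Since $Su=\nabla h_2$, the coefficients of $\alpha^0$ and $\alpha^2$ in (7) give
$$G\varphi=-\frac{h_3}{h_2},\qquad h_2V\varphi=M+\frac{h_3}{h_2}|\nabla h_2|^2-\langle\nabla h_2,\nabla h_3\rangle,\tag{8}$$
where
$$M=\frac{h_2^2h_5-3h_2h_3h_4+2h_3^3}{h_2^3}.$$

In the next three lemmas, $\Sigma\subset\Gamma$ is a patch with a convex direction at every point.

**Lemma 6.2.** *If $\operatorname{rank}II\ge2$ on $\Sigma$, then $\Sigma$ lies locally on a quadric.*

*Proof.* For $\psi=\varphi+\frac13\log h_2$, equations (8) give $G\psi=0$ and $V\psi=a/h_2^4$. Here $a$ is a polynomial in $u$, congruent to $2h_3^3$ modulo $h_2$. By Lemma 4.1, $h_3$ vanishes on the complex cone $h_2=0$. In other words, every complex line that has second order contact with $\Sigma$ has third order contact.

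The rest is the classical cubic form theorem (see [9]), and we include the argument. Write $\Sigma$ as $z=H(\xi)$ in fixed coordinates. The form $H''(u,u)$ has no repeated factor, so the contact property gives
$$H_{ijk}=l_iH_{jk}+l_jH_{ik}+l_kH_{ij}$$
with smooth $l_i$. Put $B_{ij}=\partial_jl_i-l_il_j$. The symmetry of the fourth derivatives of $H$ gives
$$\bigl(3B(u,w)-B(w,u)\bigr)H''(u,u)=2B(u,u)H''(u,w).$$
Hence $H''(u,u)$ divides $B(u,u)$, and then $B=\lambda H''$ for a function $\lambda$. The symmetry of $\partial_j\partial_kl_i$ gives
$$(\partial_k\lambda-\lambda l_k)H_{ij}=(\partial_j\lambda-\lambda l_j)H_{ik}.$$
As the rank is at least two, $d\lambda=\lambda l$.

So $(H,H',H'',l,\lambda)$ satisfies a closed system of ordinary differential equations along each ray. In particular, $\Sigma$ is determined locally by its 4-jet at one point. In tangent coordinates this jet is $h_2+h_2l+h_2l^2+\lambda h_2^2/2$. The quadric $z=h_2(\xi)+z\,l(\xi)+\lambda z^2/2$ has the same jet and the same contact property, so it coincides with $\Sigma$ near the point. □

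**Lemma 6.3.** *If $\operatorname{rank}II=1$ on $\Sigma$, then an open part of $\Sigma$ lies on a right cylinder over a plane curve.*

*Proof.* For $n=2$ there is nothing to prove. In general, the tangent hyperplanes locally form a one-parameter family
$$\ell_\tau(q)=\langle\nu(\tau),q\rangle-c(\tau)=0,\qquad \nu'\ne0 .$$
Differentiating $\ell_{\tau(x)}(x)=0$ twice along $\Sigma$ gives $\ell'_\tau(x)=0$ and $\ell''_\tau(x)\ne0$. So $\Sigma$ is ruled by the spaces $R_\tau=\{\ell_\tau=\ell_\tau'=0\}$. The parametrization is an immersion exactly where $\ell''_\tau\ne0$, because $\langle\nu',\partial_\tau y\rangle=-\ell_\tau''(y)$.

If $\nu,\nu',\nu''$ are linearly dependent on an interval, the normals there lie in a fixed plane, and we have a cylinder. Otherwise we may assume that these vectors are independent.

If the affine functions $\ell,\ell',\ell'',\ell'''$ were dependent on an interval, the span of $\ell,\ell',\ell''$ would be constant there. These three functions have a common zero, and it would lie on all the tangent hyperplanes. This is excluded by Proposition 5.2. So we may assume that the four functions are independent.

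Take a short regular chord in a convex direction, with ends $x\in R_{\tau_1}$ and $y\in R_{\tau_2}$, where $\tau_1\ne\tau_2$. By Taylor's formula, $\nu(\tau_1),\nu(\tau_2),\nu'(\tau_2)$ are independent, and so are $\ell_{\tau_1},\ell_{\tau_2},\ell'_{\tau_2},\ell''_{\tau_2}$. Hence $R_{\tau_2}$ meets $\mathcal T_x$ at a point where $\ell''_{\tau_2}\ne0$. Lemma 4.3 gives $\nu_x\perp\nu_y$, which is impossible for a short chord. □

**Lemma 6.4.** *If $\Sigma$ lies on a right cylinder over a plane curve, then an arc of this curve is a conic.*

*Proof.* Let $s$ be the arc length, $\kappa>0$ the curvature and $\vartheta$ the tangent angle of the curve. If $\kappa$ is constant there is nothing to prove, so assume $\kappa_s\neq0$. Put $\chi=\kappa^{2/3}$, and denote derivatives in $\vartheta$ by primes.

*Step 1: the equations for $\varphi$.* Let $\tilde x$ be the coordinates along the generators, and write $u=(u_1,\tilde u)$ with $u_1>0$. At $u_1=1$,
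$$h_2=\frac\kappa2,\quad h_3=\frac{\kappa_s}6,\quad h_4=\frac{\kappa_{ss}+3\kappa^3}{24},\quad h_5=\frac{\kappa_{sss}+19\kappa^2\kappa_s}{120},$$
and hence
$$M=\frac{9\kappa^2\kappa_{sss}-45\kappa\kappa_s\kappa_{ss}+40\kappa_s^3+36\kappa^4\kappa_s}{540\,\kappa^3}=\frac{\kappa^{7/3}}{40}(\chi'''+4\chi').$$
Define $m(s)=-4M/(\kappa\kappa_s)$. Equivalently,
$$\chi'''+(4+15m)\chi'=0 .\tag{9}$$
The equation $M=0$ is Monge's differential equation of conics. So we must show that $m=0$.

Put
$$\psi=\varphi+\tfrac13\log\kappa,\qquad \lambda=2\kappa/\kappa_s,\qquad Y=u_1^{-1}\langle\tilde u,\partial_{\tilde x}\rangle ,$$
with $Y=0$ if $n=2$. Equations (8) become
$$X\psi=0,\qquad W\psi=m(s),\qquad\text{where}\quad X=\partial_s+Y,\quad W=u_1\partial_{u_1}+\lambda Y .$$
We have $[X,W]=(\lambda_s+1)Y$ and $[Y,W]=Y$. The first bracket gives $(\lambda_s+1)Y\psi=m_s$.

If $\lambda_s=-1$ on an interval, then $m$ is constant there, $\kappa=C(s-s_0)^{-2}$ and $\chi=C_1|\vartheta-\vartheta_0|^{4/3}$. This violates (9). So we may assume $\lambda_s\neq-1$. Then $Y\psi$ is a function of $s$, and the second bracket gives $Y\psi=0$. Consequently $m$ is constant and
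$$Y\psi=0,\qquad\partial_s\psi=0,\qquad u_1\partial_{u_1}\psi=m .$$

*Step 2: an identity for two points of the curve.* On a cylinder, (7) contains only the three derivatives just found. So (7) also holds for the smooth function $m\log u_1-\frac13\log\kappa$ on the plane curve.

Let $x,y$ be the ends of a short chord of the curve, with tangent angles $\vartheta_1,\vartheta_2$. Put $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$ and $\nu=e'$, and let
$$a_j=\langle y-x,e(\vartheta_j)\rangle,\qquad b_j=\langle y-x,\nu(\vartheta_j)\rangle .$$
The function $\kappa(x)^{-1/3}p\,u_1^m$ is homogeneous of degree $m+1$ in the velocity, and its logarithm satisfies the wall condition at $y$. Therefore
$$\chi(\vartheta_1)^{-1/2}\,\frac{b_1a_1^m}{b_2a_2^m}$$
depends only on $\vartheta_2$. Take its logarithmic derivative in $\vartheta_1$. With $\chi$ and $r=\chi^{-3/2}$ evaluated at $\vartheta_1$, we get
$$-\frac{\chi'}{2\chi}-\frac{a_1}{b_1}+m\,\frac{b_1-r}{a_1}+\frac{r\sin(\vartheta_1-\vartheta_2)}{b_2}+\frac{mr\cos(\vartheta_1-\vartheta_2)}{a_2}=0 .\tag{10}$$

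Put $\omega^2=4+15m$. By (9), $\chi$ is a nonconstant entire function. It has the form $c_0+c_+e^{i\omega\vartheta}+c_-e^{-i\omega\vartheta}$, or is a polynomial of degree at most two. Since $dy/d\vartheta_2=\chi(\vartheta_2)^{-3/2}e(\vartheta_2)$, identity (10) continues meromorphically in $\vartheta_2$ along every path that avoids the zeros of $\chi$.

*Step 3: $\chi$ has a complex zero.* Otherwise $\chi$ is a real exponential, and the curve is a logarithmic spiral. Let $y$ run towards its centre. Then $a_1$ and $b_1$ tend to nonzero limits, while $b_2$ changes sign infinitely often. At a late zero of $b_2$, the vector $e(\vartheta_2)$ is parallel to $y-x$, so $a_2\neq0$ and $\sin(\vartheta_1-\vartheta_2)\ne0$. Exactly one term of (10) has a pole there, which is impossible.

*Step 4: passage to a zero.* Let $\vartheta_*$ be a zero of $\chi$. By (9), its order is one or two. Let $\vartheta_2\to\vartheta_*$ along a path that ends with a straight segment. Then
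$$y=C(\vartheta_2-\vartheta_*)^{-j}\bigl(e(\vartheta_*)+o(1)\bigr),\qquad C\ne0,\quad j\in\{\tfrac12,2\}.$$
Put $\theta=\vartheta_1-\vartheta_*$, and restrict $\vartheta_1$ to an interval where $\sin2\theta\ne0$. Then $a_1,a_2\to\infty$ and $b_1/a_1\to-\tan\theta$. By (10), the limit $\beta(\vartheta_1)=\lim 1/b_2$ exists, and
$$\bigl(\log(\chi^{-1/2}\sin\theta\cos^m\theta)\bigr)'=-\beta\,r\sin\theta .$$
Now $b_2=\langle y,\nu(\vartheta_2)\rangle-\langle x,\nu(\vartheta_2)\rangle$. So either $\beta\equiv0$, or $1/\beta=\mathrm{const}-\langle x,\nu(\vartheta_*)\rangle$, and then $(1/\beta)'=-r\sin\theta$. In both cases $(\chi^{-1/2}\sin\theta\cos^m\theta)'=c\,r\sin\theta$ for a constant $c$. That is,
$$\chi\,(\cos^2\theta-m\sin^2\theta)-\tfrac12\chi'\sin\theta\cos\theta=c\,\sin\theta\cos^{1-m}\theta .\tag{11}$$
The left side is an entire function of $\theta$.

Suppose $c=0$. Near $\theta=0$ we get
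$$\chi=C\sin^2\theta\cos^{2m}\theta=C\bigl(\theta^2-(\tfrac13+m)\theta^4+\dots\bigr).$$
Substitution in (9) gives $4+15m=4+12m$. So $m=0$.

Suppose $c\ne0$. The behaviour of (11) at $\theta=\pi/2$ shows that $1-m$ is a nonnegative integer. So the right side is a trigonometric polynomial. If $m\ne0$, then $\omega^2=19$ or $\omega^2<0$. In either case $1,e^{i\omega\theta},e^{-i\omega\theta}$ are linearly independent over the trigonometric polynomials. Hence
$$c_\pm\bigl(\cos^2\theta-m\sin^2\theta\mp\tfrac{i\omega}2\sin\theta\cos\theta\bigr)\equiv0 .$$
At $\theta=0$ this gives $c_\pm=0$, although $\chi$ is nonconstant. So again $m=0$. □

*Proof of Theorem 6.1.* Let $O$ be a component of the open set of points of the face that have a convex direction. By Lemmas 6.2–6.4, the patches lying on quadrics are dense in $O$.

Let $\mathcal Q_j(x)$ be the space of polynomials of degree at most two whose restriction to the face has zero $j$-jet at $x$. The gradient at $x$ of an element of $\mathcal Q_4(x)$ is normal to the face. If this gradient is zero, the element has the form $Q_0(\xi)+z\,l(\xi)+cz^2$ with $Q_0$ a quadratic form. Substituting $z=h(\xi)$, where $h_2\ne0$, we find in turn that $Q_0$, $l$ and $c$ vanish. Thus $\dim\mathcal Q_4\le1$ on $O$.

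The set where $\mathcal Q_5\ne0$ is closed and dense in $O$. So $\mathcal Q_5=\mathcal Q_4$ is a smooth line bundle over $O$. The derivative of a section of $\mathcal Q_5$ with respect to $x$ lies in $\mathcal Q_4(x)$. Hence the line does not depend on $x$, and $O$ lies on one quadric. By Proposition 5.2, this quadric has no vertex.

On such a quadric $II$ has constant rank, and so its signature is locally constant. Therefore every limit point of $O$ in the face has a convex direction. So $O$ is the whole face. □

## 7. Concave walls and the end of the proof

**Proposition 7.1.** *No face has a concave direction.*

*Proof.* Otherwise there is a patch $\Sigma\subset\Gamma$ on which $II$ has constant rank and a concave direction at every point. By a classical fact, the leaves of $\ker S$ are open parts of affine subspaces, and the tangent hyperplane is constant along them.

*A tangent ray.* Let $\mathcal B$ be the manifold of pairs $(x,u)$ with $x\in\Sigma$, $u\in\operatorname{im}S_x$ and $II(u)<0$. The map $(x,u,t)\mapsto x+tu$ is a submersion for $t>0$. Indeed:

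- varying $u$ gives the directions $\operatorname{im}S_x$;
- moving $x$ along a leaf with $u$ fixed gives $\ker S_x$;
- moving $x$ in the direction $u$ gives a vector with normal component $t\,II(u)\neq0$.

So the preimage of the singular set has zero Hausdorff measure of dimension $\dim\mathcal B$, and it projects to a null set in $\mathcal B$. By Sard's theorem, almost every open ray $x+tu$, $t>0$, is also transversal to all faces. Choose $(x,u)$ outside both exceptional sets. The ray enters $\Pi$ and first meets $\Gamma$ transversally at a regular point $y$. Put $w=y-x\in\operatorname{im}S_x$.

*The normals at its ends are orthogonal.* Take $(x',u')\in T\Sigma$ near $(x,u)$ and a small $p\ge0$. The ray from $x'$ with velocity $u'+p\nu_{x'}$ first meets $\Gamma$ at a point $y'$ near $y$. Let $\Phi_p(x',u')$ be the pair formed by $y'$ and the tangential velocity there. Let $p_2\ne0$ be the normal velocity at $y'$. Both are smooth up to $p=0$. By (3), almost everywhere
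$$p^{\,i}\,e^{i\varphi}=|p_2|^{\,i}\,e^{i\varphi\circ\Phi_p}.\tag{12}$$

Suppose that $\langle\nu_{x'},\nu_{y'}\rangle\ne0$ for some $(x',u')$ at $p=0$. Write $x'=y'-Tu'$. A vector in the kernel of $d\Phi_0$ has $\dot y'=0$ and $\dot u'=\epsilon\nu_{y'}$, so $\dot x'=-T\epsilon\nu_{y'}-\dot Tu'$. Since $\dot x'$ is tangent to $\Sigma$, we get $\epsilon=0$. Since $u'$ stays tangent to $\Sigma$, we get $\dot T\,II(u')=0$. Thus $\Phi_0$ is a local diffeomorphism there.

The right side of (12) then converges locally in $L^1$ as $p\to0$, while the left side does not. This contradiction shows that, for $(x',y')$ near $(x,y)$ in $\Gamma\times\Gamma$,
$$\langle y'-x',\nu_{x'}\rangle=0\quad\Longrightarrow\quad\langle\nu_{x'},\nu_{y'}\rangle=0 .$$

*The far wall is convex.* The differential of the first of these two functions is nonzero, since $S_xw\ne0$. So the differential of the second equals $-\lambda$ times it, for some number $\lambda$. This reads
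$$S_y\nu_x=\lambda\nu_x,\qquad S_x(\nu_y+\lambda w)=0 .$$
The vector $w$ is orthogonal to $\ker S_x$. Hence $\lambda=-\langle\nu_y,w\rangle/|w|^2>0$.

Thus $\nu_x$ is a convex direction at $y$. By Theorem 6.1, the face of $y$ lies on a quadric $Q=0$ without vertices. If $E$ is the span of its normals, then $\nu_x\in\operatorname{im}S_y\subset E$. For small $p>0$, the ray from $x$ with velocity $u+p\nu_x$ gives a regular chord to this face. By Lemma 4.4, $Q$ vanishes on $\Sigma$ near $x$. So the quadratic polynomial $Q(x+tw)$ has a double zero at $t=0$ and a simple zero at $t=1$. This is impossible. □

*End of the proof of Theorem 3.1.* By Theorem 6.1 and Proposition 7.1, each face is flat, or is curved and lies on a quadric without vertices. Define the *type* of a face to be its quadric if it is curved, and its normal line if it is flat. Define its *space* to be the span of its normals. Lemma 4.4 and Proposition 5.3 give:

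(∗) *Two faces joined by a regular chord have the same type or orthogonal spaces.*

We show that the same holds for any two faces. Suppose that two faces have different types and non-orthogonal spaces. Colour red all faces of the first type, and let $E$ be their space. Colour blue all other faces whose space is not orthogonal to $E$, and leave the rest white. By (∗), no regular chord joins a red face to a blue one.

Choose $e\in E$ that is not orthogonal to the space of any red or blue face. The boundary $\Gamma$ lies in the union $\mathcal Z$ of the finitely many quadrics and hyperplanes that carry the faces. Its singular points lie in their pairwise intersections.

These intersections, together with the points of the red and blue carriers where $e$ is tangent, form an algebraic set of dimension at most $n-2$. The white carriers are invariant under translation along $e$. So there is a proper algebraic subset $\mathcal N\subset\mathbb R^n$, invariant under translation along $e$, that contains this set and the white carriers.

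For $q\in\Pi\setminus\mathcal N$, the chord through $q$ parallel to $e$ is regular and has no white end. So its ends have the same colour, which we assign to $q$. This colouring of $\Pi\setminus\mathcal N$ is locally constant, and both colours occur.

Since $\Pi$ is connected, some ball in $\Pi$ contains points of both colours. The segment between two such points meets $\mathcal N$ finitely many times. Hence there are $q\in\Pi$ and a vector $w$ such that $q+zw$ is red for small $z>0$ and blue for small $z<0$.

For small $z>0$, let $q+zw+t_+(z)e$ be the forward end of the chord parallel to $e$. The function $t_+$ is smooth and lies between two positive constants. For small $\epsilon>0$, the ray $q+t(e+\epsilon w)$, $t>0$, stays in $\Pi$ until $t=t_+(\epsilon t)$, and there it meets a red face. It does so transversally if $\epsilon$ is a regular value of $z/t_+(z)$. In the same way, the opposite ray ends on a blue face. By Sard's theorem, some $\epsilon$ gives a regular chord from a red face to a blue one. This is a contradiction.

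So the spaces of distinct types are mutually orthogonal. Let $E_1,\dots,E_k$ be the spaces of the quadrics $Q_1,\dots,Q_k$, and let $E_0$ be the sum of the normal lines of the flat faces.

The set $\Pi\setminus\mathcal Z$ is a union of components of $\mathbb R^n\setminus\mathcal Z$. Each of these is a product of a box in $E_0$, of components of the sets $E_i\setminus\{Q_i=0\}$, and of the orthogonal complement of $E_0\oplus\dots\oplus E_k$. Since $\Pi$ is bounded, this complement is zero and the other factors are bounded. The complement of a quadric has a bounded component only if the quadric is an ellipsoid, and that component is its interior $B_i$.

Finally, regular points are dense in $\Gamma$, so $\Pi$ is the interior of the closure of $\Pi\setminus\mathcal Z$. Therefore $\Pi=R\times B_1\times\dots\times B_k$, where $R\subset E_0$ is a rectilinear polyhedron. □
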